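# Instance-Optimal $\epsilon$-Best-Arm Identification in Pay-Per-Reward Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pay-per-reward bandit, pulling an arm costs its expected reward. Sabato (2019) bounded the worst-case cost of finding an $\epsilon$-best arm, assuming limited dependence between the arms, and left instance-specific bounds open. We determine the optimal high-probability cost for each vector of expected rewards, up to universal constants. A single algorithm attains this cost up to an additive iterated-logarithm term, which we show cannot be dropped. The algorithm allows infinitely many arms, heavy tails and arbitrary dependence between arms. Its number of time steps is also optimal up to logarithmic factors.

## 1 Introduction

Suppose that an advertiser runs a trial campaign to learn which search query brings the most clicks, and is billed for every click. There is practically no limit to the number of queries, and their traffic may rise and fall together in unknown ways. Usually only a few of them are serious contenders. The advertiser would like the bill to reflect how close the contest actually is, and would like the campaign to be short.

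This is the *Pay-Per-Reward* (PPR) setting of Sabato [13]. Her algorithm finds an $\epsilon$-best arm with probability $1-\delta$, at a cost of
$$O\big(W\log(1/\delta)\max\{1/\epsilon^2,\,V/\epsilon\}\big).\tag{1}$$
Here $W$ is the total expected reward, and $V$ is a known bound on the variance-to-mean ratio of the total reward of every set of arms. The bound is the same for easy and hard instances, and it is vacuous if no finite $V$ exists.

*Our contribution.* Let $w_i$ be the expected reward of arm $i$, and let $w^*$ be the largest of these. We show that the optimal cost is of order
$$\Big(H+\frac{w^*}{w^*+\epsilon}\Big)\log\frac1\delta+H\cdot\mathrm{Ent},\qquad H=\sum_{i\ne i^*}\frac{w_i\,(w^*+\epsilon)}{(w^*-w_i+\epsilon)^2},$$
where $i^*$ is a best arm and $\mathrm{Ent}$ is the entropy of the split of $H$ among dyadic scales of the gaps.

Our algorithm, Gap-PPR, attains this cost up to one additive term, without knowing the instance. Its bound does not involve $V$, is never larger than (1) up to constants, and can be smaller by a factor of order $1/\epsilon^2$. The matching lower bound holds at each instance separately, even for algorithms designed for that instance.

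**Paper structure** Section 2 gives the definitions and Section 3 states the results. Gap-PPR is presented in Section 4 and analyzed in Section 5. Section 6 proves the lower bounds, and Section 7 concludes. The proofs of three elementary lemmas are in the appendix.

### 1.1 Related work

To our knowledge, (1) is the best previous guarantee for the PPR setting. Best-arm identification with general arm costs is studied in [9, 14], for finitely many arms. The optimality result of [9] is asymptotic as $\delta\to0$, and requires exponential-family rewards and costs bounded away from zero. Simultaneous pulls of dependent arms are studied under unit costs in [12].

Under unit costs, [7] introduced median elimination, [11] proved lower bounds, and [10] obtained gap-dependent bounds by eliminating arms against a reference arm. Chen and Li [4, 5] conjectured that the complexity of finding the exact best arm is governed by the *gap entropy*. After progress in [6], the conjecture was proved by Aronow, Kallus and Lopatto [2] and by Yao, Zhao and Zhou [15]. These results bound the expected number of pulls, for finitely many independent Gaussian or sub-Gaussian arms with a unique best arm.

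We use several ideas from this line of work:

- Growing budgets, with error probabilities proportional to the work in each round, come from [6]. Repeated elimination at a fixed accuracy appears in [4].
- Both [2] and [15] control the error across budgets through joint premature eliminations.
- Restricting the extra confidence to a bounded number of arms, and combining two error bounds over nested sets of top arms, appear in [15].
- Our entropy lower bound adapts the sample-count windows of [6] and the two-arm change of measure of [2, 15]. The iterated-logarithm obstruction goes back to [8].

The main additions here are a screening phase whose cost is free of both $V$ and the number of arms, a random coloring that replaces independence between arms, and a lower bound on the price of discovering the best arm. We also allow $\epsilon>0$, and prove both directions for the high-probability criterion of [13].

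## 2 Setting and Preliminaries

The set of arms $\mathcal K$ is finite or countable, with $|\mathcal K|\ge2$. The rewards form a non-negative random vector $\mathbf X=(X_i)_{i\in\mathcal K}$. The *weight* of arm $i$ is $w_i=\mathbb E[X_i]$, and $W=\sum_iw_i<\infty$. Arm $i$ is *$\epsilon$-best* if $w_i\ge w^*-\epsilon$.

In each *step*, the algorithm pulls a set of arms and observes the corresponding coordinates of a fresh copy of $\mathbf X$. If arm $i$ is pulled $T_i$ times, the *cost* is $\sum_iw_iT_i$. The *duration* is the number of steps. We keep only the first of the two assumptions of [13].

**Assumption 2.1.** *For every arm, $\mathrm{Var}(X_i)\le w_i\le1$.*

Fix a best arm $i^*$, and write $L=\log(1/\delta)$ and $u=w^*+\epsilon$. Define
$$g_i=u-w_i\in[\epsilon,u],\qquad h_i=\frac{w_iu}{g_i^2},\qquad r_i=\lfloor\log_2(u/g_i)\rfloor .$$
We call $r_i$ the *level* of arm $i$. Let $g=\min_{i\ne i^*}g_i$ and $R=\lfloor\log_2(u/g)\rfloor$. Let $H_r$ be the sum of $h_i$ over the arms $i\ne i^*$ of level $r$, and let $H=\sum_rH_r$. Our bounds are stated in terms of
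$$\Phi=\frac{w^*}{u}L+\sum_{r:H_r>0}H_r\Big(L+\log\frac H{H_r}\Big),\qquad \Lambda=\frac{w^*u}{g^2}\log\Big(1+\log\min\Big\{\frac ug,\frac g\epsilon\Big\}\Big).$$
By Gibbs' inequality, all $p_r\ge0$ with $\sum_rp_r\le1$ satisfy
$$\sum_rH_r\log(H/H_r)\le\sum_{i\ne i^*}h_i\log(1/p_{r_i}).\tag{2}$$
All implicit constants are universal, and $C$ denotes a universal constant that may change between occurrences. We write $[k]=\{1,\dots,k\}$ and $\log^+x=\max\{0,\log x\}$.

**Lemma 2.2.** *For $\delta\le1/2$, we have $WL/u\le\Phi$, $\;w^*uL/g^2\le4\Phi$, and $\Phi+\Lambda=O(WuL/\epsilon^2)$.*

We work with $\mu_i=\sqrt{w_i}$ and $\mu^*=\sqrt{w^*}$, the classical variance-stabilizing scale for counts [3]. Two subroutines are used, each with an accuracy $\alpha\in(0,1]$ and a confidence parameter $\beta\in(0,1/2]$.

The subroutine $\mathrm{Est}(A,\alpha,\beta)$ is a median-of-means estimator [1]. It pulls the set $A$ in $2\lceil\log(1/\beta)\rceil-1$ batches of $\lceil16/\alpha^2\rceil$ steps each. For $i\in A$, it sets $\hat\mu_i$ to the square root of the median of the batch means. The estimate is *accurate* if $|\hat\mu_i-\mu_i|\le\alpha$.

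**Lemma 2.3.** *$\mathrm{Est}(A,\alpha,\beta)$ takes $O(\alpha^{-2}\log(1/\beta))$ steps. For each $i\in A$, the estimate $\hat\mu_i$ is inaccurate with probability at most $\beta\min\{1,w_i/\alpha^2\}$.*

The subroutine $\mathrm{Med}(A,\alpha,\beta)$ is a version of median elimination [7], for a finite nonempty $A$. It has $J=\lceil\log_2|A|\rceil$ stages. Stage $l$ runs Est on the remaining arms with accuracy $\frac\alpha8((3/4)^l+1/J)$ and confidence parameter $2^{-l}\beta/3$. It keeps the half with the largest estimates, rounded up. The last remaining arm is returned.

**Lemma 2.4.** *With probability at least $1-\beta$, $\mathrm{Med}(A,\alpha,\beta)$ returns an arm $a$ with $\mu_a\ge\max_{i\in A}\mu_i-\alpha$. It always makes $O(|A|\alpha^{-2}\log(1/\beta))$ arm pulls, in $O(\alpha^{-2}J^3(J+\log(1/\beta)))$ steps.*

## 3 Main result

Gap-PPR receives $\epsilon$, $\delta$ and an optional integer hint $s\ge0$, whose default value is $0$.

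**Theorem 3.1.** *Let $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$, and let $\mathbf X$ have any joint distribution satisfying Assumption 2.1. For every hint, with probability at least $1-\delta$, Gap-PPR returns an $\epsilon$-best arm with*
$$\text{cost }\ O(\Phi+\Lambda)\qquad\text{and duration }\ O\Big(\frac{uL}{g^2}\log^5\Big(2+\frac{WL}\epsilon\Big)\Big).$$
*If $s=R$, the cost bound improves to $O(\Phi)$.*

By Lemma 2.2, the cost bound is always
$$O\big(W(w^*+\epsilon)\log(1/\delta)/\epsilon^2\big).$$
Thus even in the worst case it improves on (1), by removing $V$ and gaining the factor $w^*+\epsilon$. With finitely many arms, $V$ could also be removed by pulling the arms one at a time, but the duration would then grow linearly with their number.

On individual instances the gain can be much larger. For example, let $w_i=w^*/i^2$ for $i=1,2,\dots$, with $w^*\ge\epsilon$. Then $\Phi+\Lambda=\Theta(L)$, whereas (1) is at least of order $w^*L/\epsilon^2$.

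For the lower bounds, fix one of two families: independent Poisson rewards with weights at most $\bar w=1$, or independent Bernoulli rewards with weights at most $\bar w=1/2$. Both satisfy the assumptions of [13] with $V=1$. An algorithm is *valid* if it returns an $\epsilon$-best arm with probability at least $1-\delta$ on every instance in the family with $W<\infty$. A number $M$ is a *cost bound* of the algorithm at $w$ if, on every relabeling of $w$, the cost is at most $M$ with probability at least $1-\delta$. Duration bounds are defined in the same way.

**Theorem 3.2.** *Let $\delta\le1/100$, and let $w$ be any summable weight vector with $w^*+2\epsilon\le\bar w$. For any valid algorithm, every cost bound at $w$ is $\Omega(\Phi)$, and every duration bound at $w$ is $\Omega(uL/g^2)$.*

Gap-PPR is valid for every hint. Hence **the smallest cost bound at $w$ over all valid algorithms is $\Theta(\Phi)$.** Without a hint, Gap-PPR is optimal whenever $\Lambda=O(\Phi)$. By Lemma 2.2, this holds on all instances if $\log\log(e/\epsilon)=O(L)$. In general the extra term is needed, already for two arms.

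**Proposition 3.3.** *Let $\delta\le1/100$, and fix $w^*$ with $w^*+2\epsilon\le\bar w$. For integers $1\le r<\log_2(u/\epsilon)-1$, let $w^{(r)}=(w^*,(1-2^{-r})u)$. Let $M_r$ be cost bounds of one valid algorithm at these vectors. Among any $N\ge2$ values of $r$, at least one has $M_r=\Omega(4^r\log N)$.*

On these instances $\Phi=\Theta(4^rL)$, so no single algorithm has cost $O(\Phi)$ everywhere. Moreover, $\Lambda=O(4^r\log N)$ on the $N$ smallest and on the $N$ largest values of $r$. Each of these ranges therefore contains an instance with $M_r=\Omega(\Phi+\Lambda)$.

## 4 The Gap-PPR algorithm

Gap-PPR is listed in Alg. 1. Every call to a subroutine uses fresh pulls.

---
**Algorithm 1** Gap-PPR

**Input:** $\epsilon,\delta$, hint $s$; a universal constant $C_0\ge12$.

1: $\eta\leftarrow\delta/C_0$, $\;L'\leftarrow\log(1/\eta)$.

2: **for** $\alpha=1,\frac12,\frac14,\dots$, as long as $\alpha>\sqrt\epsilon/12$, **do**

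3: &emsp; Run $\mathrm{Est}(\mathcal K,\alpha,\eta)$ and set $S\leftarrow\{i:\hat\mu_i\ge2\alpha\}$. If $S=\emptyset$, move to the next $\alpha$.

4: &emsp; $a\leftarrow\mathrm{Med}(S,\alpha,\eta)$. Run $\mathrm{Est}(\{a\},\alpha,\eta)$. If now $\hat\mu_a\ge4\alpha$, go to line 6.

5: **return** an arbitrary arm.

6: If $|S|=1$, **return** its element. Let $\bar r$ be the least integer $r\ge0$ with $\alpha2^{-r}\le\epsilon/(24\alpha)$.

7: **for** $t=1,2,\dots$ **do** run $\mathrm{Trial}(t)$, and if it returns an arm, **return** that arm.

---
**Algorithm 2** $\mathrm{Trial}(t)$

8: $B\leftarrow2^t$, $\;\pi_t\leftarrow(1+\min\{t,|t-2\bar r|,|t-2s|\})^{-2}$, $\;S_0\leftarrow S$.

9: Give each arm of $S$ an independent uniform color from $[32t]$.

10: **for** $r=0,\dots,\bar r$ **do**

11: &emsp; $\alpha_r\leftarrow\alpha2^{-r}$, $\;x_r\leftarrow4^r|S_r|$, $\;c_r\leftarrow x_r\big(L'+\log^+(B/x_r)\big)+4^r\log(1/\pi_t)$.

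12: &emsp; If $c_0+\dots+c_r>B$, **abandon** the trial.

13: &emsp; $\beta_r\leftarrow\eta x_r/B$, $\;a_r\leftarrow\mathrm{Med}(S_r,\alpha_r,\beta_r)$. If $r=\bar r$, **return** $a_r$.

14: &emsp; Pick any $b_r\in S_r\setminus\{a_r\}$. Run $\mathrm{Est}(\{a_r,b_r\},\alpha_r,\pi_t\beta_r)$ and set $\tau\leftarrow\hat\mu_{a_r}-3\alpha_r$.

15: &emsp; $A\leftarrow S_r\setminus\{a_r,b_r\}$.

16: &emsp; **for** pass $j=1,2,\dots$, as long as $A\ne\emptyset$, **do**

17: &emsp;&emsp; Run $\mathrm{Est}(\cdot,\alpha_r,2^{-j}\beta_r)$ separately on each color class of $A$.

18: &emsp;&emsp; Remove from $A$ the arms with $\hat\mu_i<\tau$. If fewer than half were removed, end the passes.

19: &emsp; $S_{r+1}\leftarrow A\cup\{i\in\{a_r,b_r\}:\hat\mu_i\ge\tau\}$. If $S_{r+1}=\{a_r\}$, **return** $a_r$.

---

Lines 2–5 form the *screening phase*. It finds a scale $\alpha$ of order $\sqrt u$, and a set of $O(W/u)$ arms that contains $i^*$. The factor $w_i/\alpha^2$ in Lemma 2.3 makes its errors summable over both arms and scales, under any dependence.

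The trials then eliminate arms under a doubling budget $B$. Giving all arms the extra confidence factor $\pi_t$ would permit a union bound over trials, but would cost too much. Only $a_r$ and $b_r$ receive this factor. For the other arms, we show that a trial with too small a budget can return only if many good arms are misjudged. The coloring makes this unlikely even for perfectly correlated arms, while still allowing many arms to be pulled in each step.

**Infinitely many arms.** Only line 3 pulls infinitely many arms, which is the operation that [13] also requires in this case. Since $W<\infty$, the total reward in each step is almost surely finite. Hence $S$ is almost surely finite.

## 5 Analysis

We state three lemmas, derive Theorem 3.1 from them, and then prove them. Throughout, $\eta\le1/24$, and the constants in the probability bounds do not depend on $C_0$.

**Lemma 5.1.** *With probability at least $1-19\eta$, the screening phase has cost $O(WL'/u)$ and duration $O(u^{-1}L'\log^4(2+W/u))$, and one of the following holds. Either it ends in line 5 and every arm is $\epsilon$-best, or it reaches line 6 with*
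$$i^*\in S,\qquad|S|=O(W/u),\qquad\mu^*/12<\alpha\le\mu^*/3,\qquad\alpha>\sqrt u/17.\tag{3}$$

To analyze the trials, fix $S$ and $\alpha$ satisfying (3), with $n=|S|\ge2$. Rename the arms of $S$ as $1,\dots,n$ in non-increasing order of weight, with $i^*=1$. Since the trials are independent, we may imagine that all of them are run.

Let $\rho_i$ be the least $r\ge0$ such that $r=\bar r$ or $\mu_1-\mu_i>\alpha_r$. Then $\bar r=\rho_1\ge\rho_2\ge\dots\ge\rho_n$, and
$$\rho_i\le r_i+4.\tag{4}$$
To see this, note that $(w^*-w_i)+\epsilon=g_i>u2^{-r_i-1}$. If $w^*-w_i>u2^{-r_i-2}$, then $\mu_1-\mu_i>\sqrt u\,2^{-r_i-3}\ge\alpha_{r_i+3}$. Otherwise $\epsilon>u2^{-r_i-2}\ge9\alpha^22^{-r_i-2}$, which gives $\bar r\le r_i+4$.

A round is *reached* if the trial gets to its test in line 12, and *executed* if it passes that test. A trial is *faulty* if it returns an arm that is not $\epsilon$-best, or reaches round $\rho_2+4$. By (4), a trial that is not faulty reaches no round beyond $R+7$.

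**Lemma 5.2.** *$\sum_{t\ge1}\mathbb P[\text{trial }t\text{ is faulty}]\le C\eta$.*

Let $p_r=\frac12\mathbb I[r=0]+\frac{H_r}{2H}$, omitting the second term if $H=0$. Define
$$\Psi=\sum_{i=2}^n4^{r_i}\big(L'+\log(1/p_{r_i})\big).$$

**Lemma 5.3.** *There is a universal constant $C_1$ such that if $2^t\ge C_1(\Psi+4^R\log(1/\pi_t))$, then trial $t$ is abandoned without being faulty with probability at most $C\eta$.*

*Proof of Theorem 3.1.* Since $C_0$ is universal, $L'=O(L)$. Assume the event of Lemma 5.1. By Lemma 2.2, the screening phase is within the claimed cost and duration, and any answer given in line 5 or 6 is correct. It remains to consider the trials.

*A sufficient budget.* The arms of level $0$ contribute $O(nL)=O(WL/u)=O(\Phi)$ to $\Psi$. An arm with $r_i\ge1$ has $w_i\ge u/2$, so $4^{r_i}\le2h_i$. Hence $\Psi=O(\Phi)$. By (3), $w^*=\Theta(u)$, so $4^R=O(w^*u/g^2)=O(\Phi)$.

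Define $\pi_0$ by the formula in line 8. The triangle inequality gives
$$\log(1/\pi_t)\le\log(1/\pi_{2R})+2\log(1+|t-2R|).$$
Once $t-2R$ exceeds a universal constant, $2C_14^R\log(1+t-2R)\le2^{t-1}$. So the condition of Lemma 5.3 holds for some $t_0$ with
$$2^{t_0}=O\big(\Phi+4^R\log(1/\pi_{2R})\big).$$
By (3), $\bar r=\log_2(u/\epsilon)+O(1)$, so $|\bar r-R|\le\log_2(g/\epsilon)+O(1)$. Also $R\le\log_2(u/g)$. Therefore $2^{t_0}=O(\Phi+\Lambda)$. If $s=R$, then $\pi_{2R}=1$ and $2^{t_0}=O(\Phi)$.

By the three lemmas, with probability at least $1-C\eta$ the screening succeeds, no trial is faulty, and some trial $t\le t_0$ returns. This probability is at least $1-\delta$ for a large enough $C_0$.

*Cost.* Pass $j$ of round $r$ involves at most $2^{1-j}|S_r|$ arms. By Lemmas 2.3 and 2.4, an executed round thus makes
$$O\big(\alpha_r^{-2}(|S_r|\log(1/\beta_r)+\log(1/\pi_t))\big)=O(c_r/\alpha^2)$$
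arm pulls. Each pull costs at most $w^*<144\alpha^2$. By line 12, trial $t$ costs $O(2^t)$, and the total is $O(2^{t_0})$.

*Duration.* An executed round of trial $t$ has $|S_r|\le2^t$ and $\log(1/\beta_r)\le L'+t$. It has at most $t+1$ passes, each with at most $32t$ calls. Including lines 13 and 14, it takes $O(\alpha_r^{-2}t^4L)$ steps. Summing over $r\le R+7$ and $t\le t_0$ gives $O(t_0^5uL/g^2)$. Finally, $t_0=O(\log(2+WL/\epsilon))$, by Lemma 2.2 and $u\le W+\epsilon$. $\square$

We now prove the lemmas, starting with the screening phase.

*Proof of Lemma 5.1.* We exclude three events.

(i) In some iteration with $\alpha>\mu^*/3$, the estimate $\hat\mu_a$ in line 4 is inaccurate. By Lemma 2.3, this has probability at most $\eta\sum_{\alpha>\mu^*/3}w^*/\alpha^2\le12\eta$.

(ii) In an iteration with $\mu^*/12<\alpha\le\mu^*/3$, the estimate of $i^*$ in line 3 is inaccurate, or Med fails, or $\hat\mu_a$ in line 4 is inaccurate. There are at most two such iterations, so this has probability at most $6\eta$.

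(iii) The iterations with $\alpha>\sqrt u/17$ together produce more than $400W/u$ inaccurate estimates in line 3. The expected number of these is at most $\eta W\sum_{\alpha>\sqrt u/17}\alpha^{-2}\le400\eta W/u$. By Markov's inequality, this event has probability at most $\eta$.

Assume that none of these occurs. If $\alpha>\mu^*/3$, the test in line 4 fails, because $\hat\mu_a\le\mu^*+\alpha<4\alpha$. If $\mu^*/12<\alpha\le\mu^*/3$, then $i^*\in S$. If in addition $\alpha\le\mu^*/6$, the test succeeds, because $\hat\mu_a\ge\mu^*-2\alpha\ge4\alpha$.

Hence every iteration that is run has $\alpha>\max\{\mu^*,\sqrt\epsilon\}/12>\sqrt u/17$. Line 5 is reached only if $\mu^*=0$, or if the power of two in $(\mu^*/12,\mu^*/6]$ is at most $\sqrt\epsilon/12$. In both cases $w^*<\epsilon$, so every arm is $\epsilon$-best.

An accurately estimated arm in $S$ has $w_i\ge\alpha^2$. So in every iteration, $|S|\le W/\alpha^2+400W/u=O(W/u)$. This proves (3). Since $w^*|S|=O(W)$, an iteration costs $O(WL'/\alpha^2)$. It takes $O(\alpha^{-2}L'\log^4(2+W/u))$ steps. Summing over $\alpha$ completes the proof. $\square$

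For the other two lemmas, fix a trial $t$. Put $S_r=\emptyset$ for rounds that are not reached, and $\beta_r=0$ for rounds that are not executed. Every reached round has $|S_r|\ge2$. By line 12, we always have
$$\sum_{r\text{ executed}}x_r\le B,\qquad\sum_r\beta_r\le\eta.\tag{5}$$
We use the following fact repeatedly.

$(*)$ *If arm $i$ is removed in round $r$ on an accurate estimate, and $\hat\mu_{a_r}$ is accurate, then $r\ge\rho_i$.*

Indeed, in this case $\mu_i-\alpha_r<\tau\le\mu_1-2\alpha_r$. Removals occur only in rounds $r<\bar r=\rho_1$, so arm $1$ is never removed in this way.

The next lemma shows that inferior arms do not survive long while arm $1$ is present. For $k\in[n]$, define
$$U_k=\sum_{i=k+1}^n4^{\rho_i},\qquad Y_k=\sum_r\beta_r\,\mathbb I[1\in S_r\text{ and }S_r\not\subseteq[k]].$$

**Lemma 5.4.** *For $i\ge2$ and $r\ge\rho_i+3$, we have $\mathbb P[\{1,i\}\subseteq S_r]\le(3\eta)^{r-\rho_i-3}$. Moreover, $\mathbb E[Y_k]\le C\eta kU_k/B$.*

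*Proof.* Condition on the history before an executed round $r$ with $\rho_i+3\le r<\bar r$ and $\{1,i\}\subseteq S_r$. Then $\mu_1-\mu_i>8\alpha_r$. With probability at least $1-3\eta$, Med succeeds, $\hat\mu_{a_r}$ is accurate, and the first estimate of $i$ after line 13 is accurate. In this case $\hat\mu_i<\mu_1-7\alpha_r$ and $\tau\ge\mu_1-5\alpha_r$, so $i$ is removed. The first claim follows by induction on $r$.

Since $12\eta\le1/2$, it follows that $\sum_r4^r\,\mathbb P[\{1,i\}\subseteq S_r]\le C4^{\rho_i}$. If $1\in S_r$ and $S_r\not\subseteq[k]$, then $|S_r|\le2k\sum_{i>k}\mathbb I[\{1,i\}\subseteq S_r]$. The second claim now follows from $\beta_r\le\eta4^r|S_r|/B$. $\square$

Let $Z$ be the set of arms that receive an inaccurate estimate in line 17 at some point of the trial.

**Lemma 5.5.** *For every $m\in[n]$, $\;\mathbb P[|Z\cap[m]|\ge m/2]\le4\eta\,(2^{-m/16}+4^{-t})$.*

*Proof.* First condition on the coloring, and fix $N$ arms of distinct colors. For each of them, let $V_i=1$ once it has entered $Z$. Until then, let $V_i$ be $\eta$ minus the sum of the confidence parameters of its estimates in line 17 so far. By (5), $V_i\ge0$.

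A call in line 17 with parameter $\beta$ changes at most one $V_i$, and the conditional expectation of its new value is at most $\beta+(V_i-\beta)=V_i$. So $\prod_iV_i$ is a non-negative supermartingale with initial value $\eta^N$. Hence all $N$ arms lie in $Z$ with probability at most $\eta^N$.

Now let $q=\lceil\min\{m,32t\}/16\rceil$. Draw $q$ arms uniformly from $[m]$, with replacement and independently of the trial, and let $N$ be the number of distinct colors among them. Reveal these arms and their colors one at a time. After $j<q$ draws, the next color is a repeat with probability at most $j/m+j/(32t)\le1/8$. Therefore
$$\mathbb E\big[(|Z\cap[m]|/m)^q\big]\le\mathbb E[\eta^N]\le\eta(\eta+1/8)^{q-1}\le\eta4^{1-q}.$$
By Markov's inequality, the probability in the statement is at most $4\eta2^{-q}$. $\square$

*Proof of Lemma 5.2.* We treat large and small budgets separately.

**Trials with $B\ge U_1/2$.** Say that an executed round has a *mishap* if one of the following occurs:

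- Med fails.
- An estimate in line 14 is inaccurate.
- Arm $1$ gets an inaccurate estimate in a pass.
- More than half of the estimates in some pass are inaccurate.

Given the history before round $r$, a mishap has probability at most $6\beta_r$, where the last item is bounded by Markov's inequality. By $(*)$, arm $1$ is present at the start of the first round with a mishap. So the probability of any mishap is at most $6\,\mathbb E[Y_1]\le C\eta U_1/B$. These bounds sum to at most $C\eta$ over the budgets $B\ge U_1/2$.

It remains to check that a trial without a mishap is not faulty. Arm $1$ is never removed, so a returned arm $a$ has $\mu_a\ge\mu_1-\alpha_{\bar r}$. Thus $w^*-w_a\le2\mu^*\alpha_{\bar r}\le\epsilon$, by (3) and line 6.

Suppose next that round $r=\rho_2+3$ is executed and $r<\bar r$. Every $i\ge2$ has $\mu_1-\mu_i>8\alpha_r$. Hence $a_r=1$, and every other accurately estimated arm is removed. In particular, $b_r$ is removed, and each pass removes at least half of $A$ until $A$ is empty. The trial therefore returns, and round $\rho_2+4$ is not reached.

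**Trials with $B<U_1/2$.** Let $k$ be the least index with $U_k\le2B$. Then $2\le k\le n$ and $U_{k-1}>2B$. Let $E$ be the event that all estimates in line 14 are accurate, and that the trial either returns an arm or executes round $\rho_2$. By (5),
$$\mathbb P[\text{trial }t\text{ is faulty}]\le2\eta\pi_t+\mathbb P[E].$$
We bound $\mathbb P[E]$ in two ways.

First, $E$ implies that $|Z\cap[m]|\ge m/2$ for some $m\in\{k,\dots,n\}$. Suppose not, and fix such an $m$. By $(*)$, no arm of $[m]\setminus Z$ is removed before round $\rho_m$. There are more than $m/2\ge1$ of these arms, so the trial does not return before that round. Since $\rho_m\le\rho_2$, on $E$ round $\rho_m$ is executed, with $|S_{\rho_m}|>m/2$. Taking the largest $m$ for each value of $\rho_m$, we obtain
$$\sum_{r\text{ executed}}x_r\ge\frac12\sum_{m=k}^n4^{\rho_m}=\frac{U_{k-1}}2>B,$$
which contradicts (5). The event $E$ also requires $n\le2^t$, since round $0$ must be executed. Summing Lemma 5.5 over $m$ gives
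$$\mathbb P[E]\le C\eta\,(2^{-k/16}+2^{-t}).\tag{6}$$

Second, suppose that $U_k\le B$. Then $4^{\rho_k}=U_{k-1}-U_k>B$, so round $\rho_k$ cannot be executed. On $E$, the trial therefore returns in line 19 of some round $r<\rho_k$. The arm $b_r$ is removed in that round, so $b_r\notin[k]$ by $(*)$.

At least one of the arms $1,2$ has also been removed. Let $r'\le r$ be the first round in which this happened. Then $1\in S_{r'}$, and $S_{r'}\not\subseteq[k]$ because it contains $b_r$. Since $r'<\rho_2$, fact $(*)$ shows that arm $1$ or arm $2$ received an inaccurate estimate in a pass of round $r'$. Summing the conditional probabilities of this over the rounds gives
$$\mathbb P[E]\le2\,\mathbb E[Y_k]\le C\eta kU_k/B.\tag{7}$$

If $U_k>B$, then $kU_k/B>2^{-k/16}$. So in all cases, (6) and (7) yield
$$\mathbb P[E]\le C\eta\Big(2^{-t}+\min\Big\{2^{-k/16},\frac{kU_k}B\Big\}\Big)\le C\eta\Big(2^{-t}+\sqrt{k2^{-k/16}U_k/B}\Big).$$
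The budgets associated with a given $k$ are distinct powers of two, each at least $U_k/2$. Their square-root terms therefore sum to at most $C\sqrt{k2^{-k/16}}$, which is summable over $k$. Since also $\sum_t\pi_t\le7$, the lemma follows. $\square$

*Proof of Lemma 5.3.* Let $y_r=\frac16\sum_{r'}p_{r'}2^{-|r-r'|}$. Then $y_r>0$ and $\sum_ry_r\le1/2$. Also, for every $i\ge2$,
$$\log(1/y_r)\le\log(6/p_{r_i})+|r-r_i|.$$
Since $\log v\le v$, each reached round satisfies
$$x_r\log^+(B/x_r)\le x_r\log(1/y_r)+By_r.$$

By $(*)$ and (5), arm $1$ is removed with probability at most $2\eta$. Suppose that it is not removed, and that the trial is not faulty. Then every reached round has $r\le R+7$ and $|S_r|\le2\sum_{i\ge2}\mathbb I[\{1,i\}\subseteq S_r]$. So the sum of $c_r$ over all reached rounds is at most
$$\frac B2+4^{R+8}\log\frac1{\pi_t}+2\sum_{i=2}^n\sum_r4^r\Big(L'+\log\frac6{p_{r_i}}+|r-r_i|\Big)\mathbb I[\{1,i\}\subseteq S_r].$$
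In the double sum, the terms with $r\le r_i+7$ always total at most $C\Psi$. By (4) and Lemma 5.4, the remaining terms have unconditional expectation at most
$$C\Psi\sum_{j\ge1}j(12\eta)^j\le C\eta\Psi.$$
By Markov's inequality, they exceed $\Psi$ with probability at most $C\eta$. When they do not, the whole expression is at most $B$ for a large enough $C_1$, and the trial is not abandoned. $\square$

This completes the proof of Theorem 3.1.

## 6 Lower bounds

Fix a valid algorithm, $\delta\le1/100$, and a vector $w$ with $z:=w^*+2\epsilon\le\bar w$. Let $\kappa_i=g_i^2/u$, so that $h_i=w_i/\kappa_i$.

**Lemma 6.1.** *Let $w'$ be obtained from $w$ by raising the weights of a finite set $J$ of arms to values at most $z$. Let $E$ be an event determined by the run, on which the algorithm stops and $T_i\le n_i$ for all $i\in J$. Then*
$$\mathbb P_{w'}[E]\ge\mathbb P_w[E]^2\exp\Big(-8\sum_{i\in J}n_i\kappa_i\Big).$$

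*Proof.* Let $a<b\le\bar w$. Consider the likelihood ratio of one reward with mean $a$ against one with mean $b$. Its second moment under mean $b$ is $\exp((b-a)^2/b)$ for Poisson rewards, and $1+(b-a)^2/(b(1-b))$ for Bernoulli rewards. Both are at most $\exp(2(b-a)^2/b)$. For $a=w_i$ and $b\le z$, we have $(b-a)^2/b\le(z-w_i)^2/z\le4\kappa_i$.

Since the arms are independent, the rewards of each arm may be drawn in advance as an i.i.d. sequence. For $i\in J$, the event $E$ depends on only the first $\lfloor n_i\rfloor$ entries of this sequence. The claim follows from the Cauchy–Schwarz inequality. $\square$

Let $m_i$ be the least integer with $\mathbb P_w[T_i\le m_i]\ge0.9$, and let $\lambda_i=m_i\kappa_i$. Since $\mathbb P_w[T_i\ge m_i]>0.1$, every cost bound $M$ satisfies
$$M\ge\mathbb E_w\big[\mathrm{cost}\cdot\mathbb I[\mathrm{cost}\le M]\big]\ge0.09\sum_iw_im_i=0.09\sum_ih_i\lambda_i.\tag{8}$$

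Let $D_i$ be the event that an arm other than $i$ is returned. If $w_i$ is raised to $z$, then $D_i$ has probability at most $\delta$. By Lemma 6.1,
$$\mathbb P_w[D_i,\;T_i\le L/(32\kappa_i)]\le\delta^{3/8}<0.18.$$
If arm $i$ is returned with probability at most $1/2$, then $\mathbb P_w[D_i]\ge0.49$. Such an arm therefore satisfies
$$\mathbb P_w[D_i,\;T_i>L/(32\kappa_i)]\ge0.31,\qquad\text{and hence}\quad\lambda_i>L/32>1/8.\tag{9}$$

For $x\ge1$, define the *windows* $I_r(x)=(4^r/(8u),\,4^{r+1}x/u]$. If $\lambda_i\le x$, then $(L/(32\kappa_i),m_i]\subseteq I_{r_i}(x)$. Any number lies in at most $1+\log_4(32x)\le4x$ of these windows.

*Proof of Theorem 3.2.* Fix a finite set $F$ of arms that contains $i^*$ and another arm with $g_i=g$. Modify the algorithm so that it first permutes the labels in $F$ uniformly at random. The modified algorithm is valid, has the same cost and duration bounds, and is equivariant under permutations of $F$. All quantities below refer to it.

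Let $o$ be the arm of $F$ most likely to be returned. Then (9) holds for every $i\in F\setminus\{o\}$.

*Duration.* Some $i\in F\setminus\{o\}$ has $g_i\le g$. Every duration bound is at least $m_i>uL/(32g^2)$.

*Counting levels.* Let $x\ge1$, and let $J\subseteq F\setminus\{o\}$ be a nonempty set of arms with distinct levels and with $\lambda_i\le x$. We claim that $|J|\le e^{23x}$.

Let $j$ be the lightest arm of $J$, and let $\mathbb Q$ be the law of the run when only $w_j$ is raised to $z$. For $i\in J\setminus\{j\}$, the event
$$D_i\cap\{L/(32\kappa_i)<T_i\le m_i\}\cap\{T_j\le m_j\}$$
has probability at least $0.11$ under $w$. Apply Lemma 6.1, raising the weight of $i$ to $z$ and the weight of $j$ to $w_i$. Exchanging the labels $i$ and $j$ turns this instance into the one that defines $\mathbb Q$. By equivariance,
$$\mathbb Q[T_j\in I_{r_i}(x)]\ge0.01e^{-16x}.$$
Summing over $i$ and using the bound on overlapping windows gives $|J|\le1+400xe^{16x}\le e^{23x}$.

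*The sum over levels in $\Phi$.* Rank the levels that occur in $F\setminus\{o\}$ by the smallest $\lambda_i$ among their arms in this set, in increasing order. By the claim, an arm $i\in F\setminus\{o\}$ in the level of rank $k$ satisfies $\log k\le23\max\{1,\lambda_i\}$.

Give the level of rank $k$ the mass $1/(4k^2)$, and add $1/2$ to the level of $o$. The resulting masses $p_r$ sum to at most $1$. Using (9),
$$L+\log(1/p_{r_i})\le C\lambda_i\qquad\text{for all }i\in F\setminus\{o\}.$$
If $o\ne i^*$, then (9) applies to $i^*$. Since $h_o\le h_{i^*}$, in this case
$$h_o(L+\log(1/p_{r_o}))\le h_{i^*}(L+\log2)\le Ch_{i^*}\lambda_{i^*}.$$
In either case, (8) gives
$$\sum_{i\in F\setminus\{i^*\}}h_i\big(L+\log(1/p_{r_i})\big)\le CM.$$
Apply (2) to the arms of $F$, and let $F$ increase to $\mathcal K$. There are finitely many levels, so in the limit $\sum_rH_r(L+\log(H/H_r))\le CM$.

*The term $w^*L/u$.* Consider the all-zero weight vector, for which $\kappa_i=\epsilon$. By equivariance, the label $i^*$ is returned on it with probability at most $1/2$. So (9) applies to this vector. That is, with probability at least $0.31$ over its internal randomness, the algorithm pulls $i^*$ more than $L/(32\epsilon)$ times if it sees only zeros.

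Suppose that $M<w^*L/(32\epsilon)$, and fix such an outcome of the internal randomness. Price the all-zero run using the weights $w$. There is a first step at which the total price exceeds $M$, and the earlier steps have total price at most $M$. Under $w$, a pull of arm $i$ yields zero with probability at least $e^{-2w_i}$. So all the earlier rewards are zero with probability at least $e^{-2M}$, and in that case the step is taken.

Hence $\delta\ge0.31e^{-2M}$, which gives $M\ge L/4$. We conclude that
$$M\ge\min\{w^*L/(32\epsilon),\,L/4\}\ge w^*L/(32u).\qquad\square$$

*Proof of Proposition 3.3.* Under $w^{(r)}$, arm $2$ has level $r$, has $h_2\ge4^r/2$, and is not $\epsilon$-best. So (9) applies to it. Let $\lambda$ be the largest value of $\lambda_2$ over the $N$ instances, and let $x=8\lambda\ge1$.

Raising arm $2$ to $z$ gives the same law $\mathbb Q$ for every $r$. By Lemma 6.1, $\mathbb Q[T_2\in I_r(x)]\ge0.01e^{-8x}$ for each of the $N$ values of $r$. Hence $N\le400xe^{8x}$, and so $\lambda=\Omega(\log N)$. Now apply (8) to the instance that attains $\lambda$. $\square$

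## 7 Conclusion

The optimal high-probability cost of $\epsilon$-best-arm identification in the PPR setting is $\Theta(\Phi)$. It can be attained under arbitrary dependence between the arms, in nearly the minimal number of steps. Optimality here is for each weight vector, and particular reward distributions, such as those with very small variances, may be easier. As in [13], our upper bounds hold with probability $1-\delta$. Determining the optimal expected cost remains open.

## A Proof of Lemma 2.2

The first claim follows from $h_i\ge w_i/u$.

For the second, suppose that $g\le u/2$. The arm attaining $g$ then has weight at least $w^*/2$, so $w^*u/g^2\le2H$. If instead $g>u/2$, then $w^*u/g^2\le4w^*/u$.

For the third, both $w^*L/u$ and $HL$ are at most $WuL/\epsilon^2$. Also $\Lambda\le w^*u/\epsilon^2$, since $\log(1+\log v)\le v^2$ for $v\ge1$. To bound the entropy term, let $\bar R=\lfloor\log_2(u/\epsilon)\rfloor$, and use (2) with $p_r=2^{r-\bar R-1}$ for $0\le r\le\bar R$. Then
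$$\log(1/p_{r_i})\le2+\log_2(g_i/\epsilon)\le2(g_i/\epsilon)^2,$$
so $\sum_rH_r\log(H/H_r)\le2Wu/\epsilon^2$. $\square$

## B Proof of Lemma 2.3

The number of steps is immediate. Let $\theta=\min\{1,w_i/\alpha^2\}$ and $k=\lceil\log(1/\beta)\rceil$. If a batch mean $Y$ has $|\sqrt Y-\mu_i|>\alpha$, then
$$|Y-w_i|=|\sqrt Y-\mu_i|\,(\sqrt Y+\mu_i)>\alpha\max\{\mu_i,\alpha\}.$$
Since $\mathrm{Var}(Y)\le w_i\alpha^2/16$, Chebyshev's inequality bounds the probability of this by $\theta/16$. The estimate is inaccurate only if this happens in at least $k$ of the $2k-1$ independent batches. That has probability at most $4^k(\theta/16)^k\le\theta4^{-k}\le\theta\beta$. $\square$

## C Proof of Lemma 2.4

Let $\gamma_l$ be the accuracy used in stage $l$. By Lemma 2.3 and Markov's inequality, with probability at least $1-2^{-l}\beta$ the best remaining arm is accurately estimated and fewer than half of the estimates are inaccurate. This does not use independence between the arms.

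In this case, either the best remaining arm is kept, or some accurately estimated arm with an estimate at least as large is kept. So the largest remaining $\mu_i$ drops by at most $2\gamma_l$. The total drop is at most $\sum_{l\le J}2\gamma_l\le\frac\alpha4(3+1)=\alpha$.

Stage $l$ pulls at most $4|A|2^{-l}$ arms, for $O(\gamma_l^{-2}(l+\log(1/\beta)))$ steps. The bound on arm pulls follows from $\gamma_l\ge\frac\alpha8(3/4)^l$, and the bound on steps from $\gamma_l\ge\alpha/(8J)$. $\square$
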